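# Transit Equilibrium Assignment with Geometric Vehicle Capacities: An Exact Stop Model and Solution Algorithm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study transit equilibrium when both the waiting times and the division of passengers among common lines are produced by a first-come-first-served queue. Each stop is taken in steady state, with Poisson passengers and vehicles. The number of free places in a vehicle is geometric, with a flow-independent mean common to the lines of the stop.

For passengers with one destination, who may accept or refuse each place offered, we prove that a stop has exactly one equilibrium in attractive sets, and we give it in closed form. Its line flows form a cocoercive mapping. On single-destination networks with monotone arc costs and a walking alternative, the equilibrium boarding flows therefore exist, are unique, and are found by a globally convergent method with explicit step sizes. If passengers are told their wait for each line, existence and uniqueness hold for any number of destinations, and integrable costs give a convex program. An example shows that uniqueness can fail when on-board flows reduce the free capacity.

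**Keywords:** transit assignment, common lines, hyperpath, queueing, variational inequality, cocoercive mapping.

## 1 Introduction

We consider the transit equilibrium assignment problem in which congestion changes the way a hyperpath divides its flow. A passenger who accepts two lines boards the first vehicle that has room for her. Which line this is depends on the passengers ahead of her and on the lines they accept.

Without congestion the problem is well understood. Chriqui and Robillard (1975) treated one stop, and Spiess and Florian (1989) and Nguyen and Pallottino (1988) treated networks. Wu, Florian and Marcotte (1991) added flow-dependent waiting and in-vehicle costs, and studied uniqueness and convergence under monotonicity. Their arc flows are linear in the hyperpath flows, $v=\delta h$. They identify this as a drawback and leave the nonlinear relation $v=\delta(h)h$ for further study.

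Two approaches to that relation have been followed. The first starts from the queue at the stop (Gendreau, 1984; see the survey by Bouzaïene-Ayari, Gendreau and Nguyen, 2001). The second replaces the queue by one effective frequency per line, perceived alike by all passengers. Under this approximation, Cominetti and Correa (2001) characterized the equilibria at a stop and proved existence on networks. Cepeda, Cominetti and Florian (2006) gave a gap function, which they minimized heuristically, and Codina (2013) gave a variational inequality. To our knowledge, the equilibrium of the queue itself, with competing attractive sets, has not been determined for a general set of lines, and no uniqueness theorem is known for it on networks.

We keep the queue, for a class of capacity distributions that makes it solvable. With one place per vehicle, the stop is a first-come-first-served matching system. Its product form is known (Adan and Weiss, 2012; Gardner et al., 2016; Adan, Kleiner, Righter and Weiss, 2018). For given attractive sets, our Theorem 2.2.1 is essentially that product form written in terms of waiting times. Our subject is what happens when passengers choose.

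The contribution has three parts, all under assumptions A1–A3 below.

1. We solve the congested common lines problem for one destination and any number of lines. Exactly one distribution of attractive sets is optimal against all rules for accepting or refusing places.
2. We prove that the resulting line flows are a cocoercive function of the travel cost differences. This gives uniqueness and a globally convergent algorithm on single-destination networks.
3. For passengers informed of their waits, we show that the stop has a convex–concave potential. This gives uniqueness for any number of destinations, and a convex program when the arc costs are integrable. The uncongested version of this behaviour was studied by Gentile, Nguyen and Pallottino (2005).

Effective frequency models are more general in one respect: they let on-board flows reduce the free capacity. Here on-board flows act only through the arc costs, as they do for Wu, Florian and Marcotte. Section 5.3 shows that the uniqueness theorem needs this restriction.

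Section 2 states the model and Section 3 solves it at one stop. Section 4 establishes monotonicity, existence and uniqueness. Section 5 gives the algorithm and examples, and Section 6 concludes.

## 2 Notation and Formulation

### 2.1 Basic notation and assumptions

Let $(N,A)$ be a network and $W\subset A$ its set of wait arcs. The other arcs represent walking, riding and alighting. A *stop* is the tail of at least one wait arc. At a given stop we call the outgoing wait arcs *lines* and index them by $L=\{1,\dots,n\}$.

The demand from node $i$ to destination $d$ is $g_i^d\ge0$, and $G>0$ is the total demand. A feasible flow consists of vectors $v^d\ge 0$ that carry these demands to $d$ and vanish on the arcs leaving $d$. The arc costs $s(v)$ depend on the total flow $v=\sum_d v^d$.

**A1 (Costs).** The mapping $s$ is continuous and monotone, and $s_a\ge s_0>0$ for every arc. Every node is joined to every destination by a path without wait arcs whose cost is bounded over all flows.

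**A2 (Vehicles).** At a stop, the vehicles of line $l$ that have room arrive as a Poisson process of rate $f_l>0$, independently for different lines. Their numbers of free places are independent and geometric on $\{1,2,\dots\}$, with mean $K\ge1$. The numbers $f_l$ and $K$ do not depend on the flows. The mean $K$ may vary between stops, but is common to the lines of a stop.

**A3 (Passengers).** Places are offered to passengers in order of arrival. Each stop is taken in steady state, fed by independent Poisson streams at the rates given by the flows. The queues that a passenger meets at successive stops are independent.

A3 is the usual stop-by-stop decomposition of frequency-based assignment. No approximation is made within a stop.

We write $f(R)=\sum_{l\in R}f_l$ and $F=f(L)$. We fix an integer $\bar\tau$ larger than every $1/f_l$ and every path cost bound in A1.

### 2.2 The structure of the queue

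Let $X_l$ be the time until the first vehicle of line $l$ that will still have room after the passengers already present have been served. Passengers of type $c$ arrive at rate $h_c$ and take the line that minimizes $X_l+o_{cl}$. The offsets $o_{cl}$ belong to $\mathbb R\cup\{\infty\}$ and are not all infinite.

For example, a passenger with attractive set $S$ takes the first place offered by a line of $S$. She has offsets $0$ on $S$ and $\infty$ elsewhere, and she does not need to know $X$.

Let $h(R)$ be the total rate of the types whose finite offsets all lie in $R$, and put

$$\Theta(x)=\frac1K\sum_c h_c\min_l\,(x_l+o_{cl}).$$

**Theorem 2.2.1** *The stop has a steady state if and only if $h(R)<Kf(R)$ for every nonempty $R\subset L$. The steady state is then unique, and an arriving passenger finds $X$ distributed with density*

$$p(x)=\frac1Z\,e^{\Theta(x)}\prod_l f_le^{-f_lx_l},\qquad x\ge0,\tag{1}$$

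*where $Z$ is a normalizing constant.*

Proof. If the condition fails for $R$, the passengers confined to $R$ form a queue at least as long as a bulk service queue of load at least one. There is then no steady state.

Suppose that the condition holds. Up to a bounded term,

$$\Theta(x)-f\cdot x=-\int_0^\infty\big[f(R_u)-h(R_u)/K\big]\,du,\qquad R_u=\{l:x_l>u\}.$$

Hence (1) is integrable.

Assign each passenger to her vehicle at the moment she arrives. By A2 she takes its last place with probability $1/K$, independently of the past. No later vehicle of that line has yet been assigned anyone. Thus $X$ is a Markov process whose coordinates decrease at unit speed. Coordinate $l$ jumps upward by an exponential variable of rate $f_l$ in two circumstances: when it reaches zero, and at rate $\partial_l\Theta(X)$. The latter rates have the constant sum $\Lambda=h(L)/K$.

Suppose that the state just after a jump has density $p$. Since $p(x+u\mathbf 1)=p(x)e^{(\Lambda-F)u}$, the expected occupation density until the next jump is

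$$\int_0^\infty p(x+u\mathbf 1)e^{-\Lambda u}du=p(x)/F.$$

Let $x^u$ denote $x$ with its $l$th coordinate replaced by $u$. The next jump is made by coordinate $l$ and lands at $x$ with density

$$\frac{f_l}{F}\Big[p(x^0)e^{-f_lx_l}+\int_0^{x_l}p(x^u)\,\partial_l\Theta(x^u)\,e^{-f_l(x_l-u)}du\Big]=\frac{f_l}{F}\,p(x),$$

because $p(x^u)e^{f_lu}$ is proportional to $e^{\Theta(x^u)}$. Summing over $l$ shows that $p$ is invariant for the chain of states just after jumps. The normalized occupation density, which is again $p$, is therefore stationary in time.

From any state $x$, there is a positive probability that no passenger arrives before a given time exceeding $\max_lx_l$. The coordinates are then independent exponentials, whatever $x$ was. This gives uniqueness. Finally, Poisson arrivals see the stationary law. $\square$

The flow on line $l$ is $v_l=K\int p\,\partial_l\Theta$. Integrating $\partial_lp=(\partial_l\Theta-f_l)p$ gives

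$$v_l=K\Big(f_l-\int_{x_l=0}p\Big).\tag{2}$$

Formula (1) determines the flow-dependent matrix $\delta(h)$. When $K\to\infty$, the $X_l$ become independent exponentials, and the classical proportions $f_l/f(S)$ return.

### 2.3 Travel behaviour

Let $t_l$ be a passenger's remaining cost if she boards line $l$. We consider two kinds of passengers.

*Uninformed passengers.* Such a passenger sees only the places offered to her. A *rule* accepts or refuses each offer on the basis of the lines and times of the offers so far. Its cost is the expected wait plus the expected $t_l$ of the line taken. An attractive set is a particular rule.

A *stop equilibrium* for demand $q$ is a family of rates $h_S\ge0$, indexed by the nonempty sets $S\subset L$ and summing to $q$, with two properties: a steady state exists, and each set with $h_S>0$ has least cost among all rules. We denote that least cost by $T$.

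This condition implies Wardrop's condition on attractive sets. It also requires that nobody wish to abandon her set while waiting, which is automatic without congestion.

*Informed passengers.* Such a passenger learns $X$ on arrival. If she travels to $d$, she takes the line minimizing $X_l+t_l^d$. Her expected cost is $T^d=\mathbb E\min_l(X_l+t_l^d)$, where $X$ has the law (1) with offsets $t^d$.

A *network equilibrium* consists of a feasible flow and labels $\tau_i^d$, with $\tau_d^d=0$. Writing $t_a^d=s_a(v)+\tau_j^d$ for $a=(i,j)$, we require the following.

- **(E1)** At each stop $i$, the flows on the wait arcs are those produced by the above behaviour with the costs $t^d$. The resulting expected cost is $T_i^d$.
- **(E2)** For $i\ne d$, the label $\tau_i^d$ is the least cost of an option at $i$, and only options of least cost carry flow to $d$. The options are the outgoing arcs $a\notin W$, at cost $t_a^d$, and, if $i$ is a stop, waiting, at cost $T_i^d$.

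## 3 The Congested Common Lines Problem

This section concerns one stop with uninformed passengers and one destination.

### 3.1 The offers made to a waiting passenger

Let $E_l$ be independent exponentials of rates $f_l$. For $R\subset L$ and $l\in L$ put

$$Z(R)=\mathbb E\exp\Big(\frac1K\sum_{S\subset R}h_S\min_{k\in S}E_k\Big),\qquad u_l(R)=f_l\,\frac{Z(R\setminus l)}{Z(R)}.$$

Thus $Z(R)$ depends only on the sets contained in $R$ that are *used*, meaning $h_S>0$.

**Proposition 3.1.1** *Let $R$ be the set of lines that have not yet offered a place to a given passenger. Conditionally on her past offers, line $l$ makes an offer at rate $u_l(R)$. Moreover*

$$v_l=K\big(f_l-u_l(L)\big),\qquad h(R)=K\sum_{l\in R}\big(f_l-u_l(R)\big).\tag{3}$$

Proof. Condition (1) on her past. The minimum over any set $S\not\subset R$ is then known. The remaining waits for the lines of $R$ therefore have the law (1) of the smaller stop with lines $R$ and attractive sets $S\subset R$. In that law, the marginal density of coordinate $l$ at zero is $u_l(R)$.

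A line outside $R$ is no longer wanted by anyone ahead of her, so it makes offers at rate $f_l=u_l(R)$.

The first identity in (3) is (2). The second is (2) for the smaller stop, summed over its lines. $\square$

The second identity is the recursion of Bonald, Comte and Mathieu (2017).

By Proposition 3.1.1, the passenger faces an optimal stopping problem with state $R$. Its value $V$ is determined by

$$\sum_{l\in L}u_l(R)\,\big[V(R)-\min\{t_l,V(R\setminus l)\}\big]=1.\tag{4}$$

A passenger using $S$ reaches every state $R\supset S$ with positive probability. Hence $S$ is optimal if and only if, for all $R\supset S$,

$$t_l\le V(R\setminus l)\quad(l\in S),\qquad t_l\ge V(R\setminus l)\quad(l\notin S).\tag{5}$$

### 3.2 The equilibrium

Let $T_0$ be the uncongested cost, defined by $\sum_lf_l(T_0-t_l)^+=1$. Define a function $y$ by

$$y(T)=\max\Big\{1,\ \sum_lf_l\,y(t_l)\,(T-t_l)^+\Big\}.\tag{6}$$

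This is an explicit recursion over the lines in increasing order of $t_l$. The function $y$ equals $1$ up to $T_0$. From $T_0$ on, it equals the sum in (6) and increases strictly to infinity. Put

$$D(T)=K\sum_lf_l\Big(1-\frac{y(t_l)}{y(T)}\Big)^+.$$

On $[T_0,\infty)$, $D$ increases continuously and strictly from $0$ towards $KF$.

**Theorem 3.2.1** *For $0<q<KF$ there is exactly one stop equilibrium. Its cost $T$ solves $D(T)=q$, and its line flows are*

$$v_l=Kf_l\Big(1-\frac{y(t_l)}{y(T)}\Big)^+.\tag{7}$$

*Let $T_1<\dots<T_{m-1}$ be the distinct values of $t_l$ in $(T_0,T)$, and let $T_m=T$. The used sets and their flows are*

$$S_j=\{l:t_l<T_j\},\qquad h_{S_j}=D(T_j)-D(T_{j-1}),\qquad j=1,\dots,m.\tag{8}$$

Proof. *Step 1: the used sets are nested.* Consider any equilibrium. We show by induction on $|S|$ that every used set satisfies

$$S=\{l:t_l<V(S)\}.\tag{9}$$

Conditions (4) and (5) at $R=S$ give $t_l\ge V(S)$ for $l\notin S$, and

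$$\sum_{l\in S}u_l(S)\,(V(S)-t_l)=1.\tag{10}$$

Let $k$ maximize $t_l$ over $S$. It remains to prove $t_k<V(S)$. This follows from (10) if $S=\{k\}$.

Otherwise, $V(S\setminus k)$ is at most the cost of accepting the first offer from $S\setminus k$. Since $t_k\le V(S\setminus k)$, we obtain

$$\sum_{l\in S\setminus k}u_l(S\setminus k)\,(t_k-t_l)\le1.$$

By the induction hypothesis, a used proper subset of $S$ cannot contain $k$, for it would then contain $S$. Hence $Z(S\setminus l)=Z(S\setminus\{k,l\})$ for $l\in S\setminus k$. It follows that

$$u_l(S)=\gamma\,u_l(S\setminus k),\qquad \gamma=Z(S\setminus k)/Z(S).$$

We have $\gamma<1$ because $h_S>0$. Therefore $\sum_{l\in S}u_l(S)(t_k-t_l)<1$, and comparison with (10) gives $t_k<V(S)$.

*Step 2: the queue for nested sets.* Suppose that the used sets are $S_1\subset\dots\subset S_m$. Put $S_0=\emptyset$ and $z_j=Z(S_j)$, so that $1=z_0<z_1<\dots<z_m$.

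Define the *level* of $R$ as the largest $j$ with $S_j\subset R$. Let $\nu(l)$ be the largest $j$ with $l\notin S_j$. At level $j$, a line $l\in S_j$ makes an offer at rate $f_lz_{\nu(l)}/z_j$, and the level falls to $\nu(l)$. Any other line makes an offer at rate $f_l$, and the level is unchanged. Thus $V$ depends only on the level, and equals $T_0$ at level $0$. By (3),

$$v_l=Kf_l\Big(1-\frac{z_{\nu(l)}}{z_m}\Big),\qquad h(S_j)=K\sum_{l\in S_j}f_l\Big(1-\frac{z_{\nu(l)}}{z_j}\Big).\tag{11}$$

*Step 3: uniqueness.* In an equilibrium, put $T_j=V(S_j)$. For $l\in S_m$, condition (5) gives $t_l\le T_{\nu(l)}$. If $\nu(l)\ge1$, then (9) gives the reverse inequality. Hence

$$t_l\le T_0\quad(l\in S_1),\qquad t_l=T_{\nu(l)}\quad(l\in S_m\setminus S_1).\tag{12}$$

In both cases $y(t_l)=y(T_{\nu(l)})$. Equation (10) reads

$$z_j=\sum_{l\in S_j}f_l\,z_{\nu(l)}\,(T_j-t_l).$$

Comparing it with (6), and using (9), we get $z_j=y(T_j)$ by induction on $j$. In particular $T_0<T_1<\dots<T_m=V(L)$.

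Now (11) gives (7) and $h(S_j)=D(T_j)$. So $T_m$ solves $D(T_m)=q$. By (9) and (12), the other $T_j$ are the values listed in the statement. This proves (8).

*Step 4: existence.* Define the flows by (8). Then (12) holds. A set $R$ of level $j\ge1$ has $h(R)=D(T_j)<Kf(S_j)\le Kf(R)$, and a set of level $0$ has $h(R)=0$. So the steady state exists.

Comparing the second identity of (11) with the definition of $D(T_j)$ gives $z_j=y(T_j)$, again by induction. By (6) and (12), the function equal to $T_j$ at level $j$ then solves (4).

It remains to check (5) for $S_j$ at each level $j'\ge j$:

- If $l\in S_j$, then $t_l\le T_{\nu(l)}$.
- If $l\in S_{j'}\setminus S_j$, then $t_l=T_{\nu(l)}$.
- If $l\notin S_{j'}$, then $t_l\ge T_{j'}$.

These are the required inequalities. $\square$

For $q=0$ the cost is $T_0$. As demand grows, the attractive sets fill one after another, and each keeps its flow once the next one opens.

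## 4 Structural Analysis of the Stop Mappings

### 4.1 Uninformed passengers

The right side of (7) is defined for all $T$ and $t$, and depends only on the differences $r_l=T-t_l$. Denote it by $\Phi_l(r)$.

If $\sum_lf_lr_l^+\le1$, that is, if $T\le T_0$, then $\Phi(r)=0$. Otherwise $\Phi_l(r)>0$ exactly when $r_l>0$, and the lines with $r_l\le0$ do not affect the others. In either case:

$$\text{lowering components } r_l \text{ for which } \Phi_l(r)=0 \text{ leaves } \Phi \text{ unchanged.}\tag{13}$$

The following inequality is the basis of the network results.

**Theorem 4.1.1** *Let $b_l=1/(2KFf_l)$. For all $r,r'\in\mathbb R^n$,*

$$\big(\Phi(r)-\Phi(r')\big)\cdot(r-r')\ \ge\ \sum_lb_l\big(\Phi_l(r)-\Phi_l(r')\big)^2.\tag{14}$$

Proof. The values $y(t_l)$ are obtained by iterating (6) $n$ times from $y=1$. Hence $\Phi$ is locally Lipschitz. Put $\rho=T-T_0$, so that $\sum_lf_l(r_l-\rho)^+=1$. Outside finitely many hyperplanes, the numbers $0,\rho,r_1,\dots,r_n$ are distinct and $\Phi$ is smooth.

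It suffices to show, at such a point and in any direction $\dot r$, that

$$\dot\Phi\cdot\dot r\ge\sum_lb_l\dot\Phi_l^2.\tag{15}$$

Indeed, integration and Jensen's inequality then give (14) on generic segments, and continuity gives it on all.

If $\rho<0$, then $\Phi$ vanishes nearby. Let $\rho>0$, and discard the lines with $r_l<0$. Number the lines with $0<r_l<\rho$ as $1,\dots,m-1$ in increasing order of $r_l$, and put $\rho_k=r_k$ and $\mu_k=f_k$.

Merge the lines with $r_l>\rho$ into one line $m$, with their total frequency $\mu_m$ and with $\rho_m=\rho$. The merged lines all have $y(t_l)=y(T_0)$. Also $\sum f_l\dot r_l=\mu_m\dot\rho_m$, where the sum is over the merged lines.

Set $\rho_0=0$ and

$$\varphi_k=\frac{y(T-\rho_k)}{y(T)},\qquad \ell_k=\rho_k-\rho_{k-1},\qquad J_k=\sum_{i\ge k}\mu_i\varphi_i.$$

Then $\varphi_0=1$, $J_{m+1}=0$, and $0<J_k\le F$ for $1\le k\le m$. By (6),

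$$\varphi_{k-1}-\varphi_k=\ell_kJ_k,\qquad J_k-J_{k+1}=\mu_k\varphi_k.\tag{16}$$

The flow on line $k$ is $K\mu_k(1-\varphi_k)$. Thus (15) is the inequality $2FQ\ge B$, where

$$Q=-\sum_k\mu_k\dot\varphi_k\dot\rho_k,\qquad B=\sum_k\mu_k\dot\varphi_k^2,$$

and the sums run from $1$ to $m$.

Write $\dot J_k=J_kw_k$ and $w_{m+1}=0$. Put

$$\Delta_k=w_k-w_{k+1},\qquad \bar J_k=\tfrac12(J_k+J_{k+1}),\qquad P=\sum_k(\varphi_{k-1}-\varphi_k)w_k^2\ge0.$$

Summation by parts gives $Q=-\sum_kw_kJ_k\dot\ell_k$. Differentiating the first equation of (16) gives

$$J_k\dot\ell_k=\dot\varphi_{k-1}-\dot\varphi_k-(\varphi_{k-1}-\varphi_k)w_k.$$

Since $\dot\varphi_0=0$, it follows that $Q=P+\sum_k\dot\varphi_k\Delta_k$. Differentiating the second equation gives

$$\mu_k\dot\varphi_k=J_kw_k-J_{k+1}w_{k+1}=\bar J_k\Delta_k+\tfrac12\mu_k\varphi_k(w_k+w_{k+1}).$$

As $\sum_k\varphi_k(w_k^2-w_{k+1}^2)=w_1^2-P$, we obtain a sum of squares:

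$$Q=\frac P2+\frac{w_1^2}2+\sum_k\frac{\bar J_k\Delta_k^2}{\mu_k}.\tag{17}$$

To bound $B$, use the identity

$$(J_kw_k-J_{k+1}w_{k+1})^2=J_kJ_{k+1}\Delta_k^2+(J_k-J_{k+1})(J_kw_k^2-J_{k+1}w_{k+1}^2).$$

Dividing by $\mu_k$ and summing by parts, we find

$$B=\sum_k\frac{J_kJ_{k+1}\Delta_k^2}{\mu_k}+J_1w_1^2-\sum_k(\varphi_{k-1}-\varphi_k)J_kw_k^2.$$

Since $J_kJ_{k+1}\le F\bar J_k$ and $J_1\le F$, comparison with (17) gives $B\le2FQ$. $\square$

### 4.2 Informed passengers

Let $q^d$ be the rate of passengers for $d$ at the stop, and define

$$\Psi(q,t)=K\log\mathbb E\exp\Big(\frac1K\sum_dq^d\min_l\,(E_l+t_l^d)\Big).$$

This is finite exactly when $\sum_dq^d<KF$. In that case let $p_{q,t}$ denote the law (1). Differentiation under the expectation gives

$$\frac{\partial\Psi}{\partial q^d}=T^d,\qquad \frac{\partial\Psi}{\partial t_l^d}=v_l^d.\tag{18}$$

For a nonnegative array $\mathbf v=(v_l^d)$, put $q^d(\mathbf v)=\sum_lv_l^d$ and

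$$H(\mathbf v)=\sup_t\,\{\Psi(q(\mathbf v),t)-\mathbf v\cdot t\}.$$

**Theorem 4.2.1** *The function $\Psi$ is convex in $q$ and concave in $t$, and $H$ is convex. Let $\mathbf v$ be the flows produced by $(q,t)$, and put $r_l^d=T^d-t_l^d$. Then, for every $\mathbf v'\ge0$ and $q'=q(\mathbf v')$,*

$$H(\mathbf v')\ \ge\ \Psi(q',t)-\mathbf v'\cdot t\ \ge\ H(\mathbf v)+r\cdot(\mathbf v'-\mathbf v).\tag{19}$$

*If $\mathbf v'$ and $r'$ are produced by $(q',t')$, then $(r-r')\cdot(\mathbf v-\mathbf v')\ge0$, with equality only if $p_{q,t}=p_{q',t'}$.*

Proof. Convexity in $q$ follows from Hölder's inequality. Hence $H$ is a supremum of convex functions. The function

$$(x,t)\mapsto \exp\Big(\frac1K\sum_dq^d\min_l(x_l+t_l^d)-f\cdot x\Big)\mathbf 1_{\{x\ge0\}}$$

is log-concave. By Proposition A.1, $\Psi$ is concave in $t$.

The first inequality of (19) holds by the definition of $H$. By concavity and (18), $H(\mathbf v)=\Psi(q,t)-\mathbf v\cdot t$. So the second inequality is equivalent to

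$$\Psi(q',t)-\Psi(q,t)\ge\sum_dT^d(q'^d-q^d).$$

This is Jensen's inequality under $p_{q,t}$. Equality requires $\sum_d(q'^d-q^d)\min_l(x_l+t_l^d)$ to be constant in $x$, so that $p_{q',t}=p_{q,t}$.

Now let $\mathbf v'$ be produced by $(q',t')$. Adding (19) to the same inequality with the roles exchanged gives $(r-r')\cdot(\mathbf v-\mathbf v')\ge0$.

If equality holds, both inequalities of (19) are equalities. The first says that $t$ and $t'$ both attain the supremum defining $H(\mathbf v')$. Thus $\Psi(q',\cdot)$ is affine between them. By the equality case of Proposition A.1, $p_{q',t'}$ is a translate of $p_{q',t}$. Both have the orthant as support, so the translation is zero. Hence $p_{q',t'}=p_{q',t}=p_{q,t}$. $\square$

### 4.3 The network equilibrium

Consider first uninformed passengers with one destination. Delete the arcs leaving it, and let $\Omega$ be the polytope of feasible flows with $v_a\le2G$ on every arc. Apply $\Phi$ stop by stop to vectors $r\in\mathbb R^W$, and extend $r$ by zero to the other arcs. Let $v_W$ be the restriction of $v$ to $W$.

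**Proposition 4.3.1** *A flow $v$ is an equilibrium flow if and only if $v\in\Omega$ and, for some $r\in\mathbb R^W$,*

$$v_W=\Phi(r),\qquad (s(v)+r)\cdot(v'-v)\ge0\quad\text{for all }v'\in\Omega.\tag{20}$$

Proof. Given an equilibrium, put $r_a=\tau_i-t_a$ for each wait arc $a$ leaving $i$. At a stop with positive flow, Theorem 3.2.1 gives $v_a=\Phi_a(r)$. At any other stop $\tau_i\le T_0$, and both sides vanish.

Every arc $a=(i,j)$ satisfies $s_a+r_a\ge\tau_i-\tau_j$, with equality if it carries flow. This gives the inequality in (20). The labels decrease strictly along arcs with flow, so $v$ is acyclic and belongs to $\Omega$.

Conversely, assume (20). Arcs with flow have positive cost $s_a+r_a$. Hence $v$ is acyclic and the bounds $2G$ are inactive. Linear programming duality gives labels $\tau$, zero at the destination, such that $\tau_i-\tau_j\le s_a+r_a$, with equality on arcs with flow. By (13) we may replace each $r_a$ by $\tau_i-t_a$.

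Theorem 3.2.1 now gives (E1) and (E2), except that at a node without flow $\tau_i$ may be below the least option cost. At those nodes, repeatedly replace $\tau_i$ by that cost. The labels increase and stay below $\bar\tau$ by A1, so they converge to a solution of (E2). Only the $t_a$ of arcs without flow have increased. By (13), (E1) still holds. $\square$

**Theorem 4.3.2 (Existence and Uniqueness)** *Assume A1–A3, and that either*

*(a) passengers are uninformed and there is one destination, or*

*(b) passengers are informed and there are any number of destinations.*

*Then a network equilibrium exists. All equilibria have the same total flow on every wait arc and the same law (1) at every stop. In case (a) they also have the same rates $h_S$.*

*If $s$ is strictly monotone, all total arc flows are unique. The labels $\tau$ are unique provided that $(s(v)-s(v'))\cdot(v-v')=0$ implies $s(v)=s(v')$.*

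Proof. *Existence in case (a).* The continuous mapping

$$M(v,r)=\big(s(v)+r,\ \Phi(r)-v_W\big)\tag{21}$$

defines a variational inequality on the compact convex set $\Omega\times[0,\bar\tau]^W$. Let $(v,r)$ be a solution. Then $v$ uses only shortest paths for the positive costs $s(v)+r$.

If $r_a=\bar\tau$, then $v_a=0$ by A1, while $\Phi_a(r)>0$ because $f_a\bar\tau>1$. This contradicts the variational inequality. Hence $r_a<\bar\tau$, and $\Phi_a(r)\ge v_a$, with equality if $r_a>0$. If $r_a=0$, then $\Phi_a(r)=0$ and equality holds again. Thus (20) is satisfied.

*Existence in case (b).* Under $p_{q,t}$, the variable $\min_lX_l$ is exponential of rate $F-\sum_dq^d/K$. This follows from the identity for $p(x+u\mathbf1)$ in the proof of Theorem 2.2.1. Modify each stop by scaling $q$ down whenever its sum exceeds $K(F-1/\bar\tau)$. The costs and line probabilities are then continuous in $(q,t)$. For $t\ge0$, a scaled stop has $T^d\ge\bar\tau$ for every $d$.

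Fix $\bar v>G\bar\tau/s_0$. Consider flows in $[0,\bar v]$, labels in $[0,\bar\tau]$ with $\tau_d^d=0$, and probability vectors $\xi_i^d$ on the options at each $i\ne d$. Define a correspondence as follows.

- The new label is the least option cost, truncated at $\bar\tau$.
- The new $\xi_i^d$ is any distribution on the options of least cost.
- The new flow is $\min\{\tilde v,\bar v\}$. Here $\tilde v$ divides the demand and inflow at each node according to $\xi$ and the line probabilities.

Kakutani's theorem gives a fixed point. There $\tau<\bar\tau$ by A1. A scaled stop would therefore attract no flow, so no stop is scaled. For each destination and each $i\ne d$,

$$\tau_i^d\Big(g_i^d+\sum_{a\text{ into }i}v_a^d\Big)\ \ge\sum_{a=(i,j)}\tilde v_a^d\,(s_0+\tau_j^d).$$

Summing over $i$ and using $v\le\tilde v$ gives $s_0\sum_a\tilde v_a^d\le G\bar\tau$. No flow is truncated, and the fixed point is an equilibrium.

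*Uniqueness.* In case (b), put $r_a^d=T_i^d-t_a^d$ on wait arcs and $r_a^d=0$ elsewhere. By (E2), every feasible flow $v'$ satisfies

$$\sum_d(s(v)+r^d)\cdot(v'^d-v^d)\ge0.\tag{22}$$

In case (a) use (20) instead. Adding these inequalities for two equilibria gives

$$(s(v)-s(v'))\cdot(v-v')+\sum_d(r^d-r'^d)\cdot(v^d-v'^d)\le0.$$

The first term is nonnegative by A1. The contribution of each stop to the second is nonnegative by Theorem 4.1.1 or 4.2.1. So all these terms vanish.

In case (a), (14) gives $v_W=v'_W$. By (11), the line flows determine the sets $S_j$, the numbers $z_j$ and the rates $h_S$, and hence the law (1). In case (b), the laws agree by Theorem 4.2.1, and the total line flows agree by (2).

If $s$ is strictly monotone, the vanishing of the first term gives $v=v'$.

Finally, suppose $s(v)=s(v')$. Then (E2) is, for both equilibria, the Bellman equation of the same stochastic shortest path problem. Every arc costs at least $s_0$, so a policy that attains the minima for $\tau$ terminates and has expected cost $\tau$. The labels $\tau'$ bound that cost from below. Thus $\tau'\le\tau$, and symmetrically $\tau\le\tau'$. $\square$

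**Theorem 4.3.3** *In case (b), suppose that $s$ is the gradient of a differentiable convex function $\sigma$ on $\mathbb R^A$. The equilibrium flows are exactly the feasible flows that minimize the convex function*

$$\sigma(v)+\sum_{\text{stops }i}H_i(\mathbf v_i).$$

Proof. Take an equilibrium $(v,\tau)$. By convexity of $\sigma$ and (19), the objective at a feasible $v'$ exceeds its value at $v$ by at least the left side of (22). Hence $v$ is a minimizer.

If $v'$ is another minimizer, all these inequalities are equalities. Equality for $\sigma$ gives $s(v')=s(v)$. Equality in the first part of (19) gives $\mathbf v'=\nabla_t\Psi(q',t)$, which is (E1). Equality in the second gives $p_{q',t}=p_{q,t}$, so the costs $T^d$ are unchanged. Equality in (22) shows that $v'$ uses only options of least cost. Thus $(v',\tau)$ is an equilibrium. $\square$

## 5 Solution Algorithm and Examples

### 5.1 A splitting method

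Consider case (a). By Proposition 4.3.1, hyperpaths need not be generated. We apply forward–backward splitting (see Tseng, 1991), with the constants $b_a$ of Theorem 4.1.1 as step sizes.

**Algorithm SM**

*Step 1 (initialization):* Choose any $r^0\in\mathbb R^W$ and set $k=0$.

*Step 2 (stop evaluation):* At each stop, sort the lines and compute $\Phi(r^k)$ from (6) and (7).

*Step 3 (assignment):* Find a solution $v^{k+1}$ of the variational inequality on $\Omega$ with arc costs

$$s_a(v)+r_a^k+b_a\big(v_a-\Phi_a(r^k)\big)\quad(a\in W),\qquad s_a(v)\quad(a\notin W).$$

*Step 4 (update):* Set $r_a^{k+1}=r_a^k+b_a\big(v_a^{k+1}-\Phi_a(r^k)\big)$, increase $k$ by one and return to Step 2.

Step 3 is an ordinary monotone traffic assignment problem. For constant $s$ it is a separable quadratic minimum cost flow problem.

**Theorem 5.1.1 (Convergence Theorem)** *In case (a) of Theorem 4.3.2, let $(v^*,r^*)$ solve (20). For every starting point,*

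$$\sum_{k\ge1}\ \sum_{a\in W}b_a(v_a^k-v_a^*)^2\ \le\ \sum_{a\in W}\frac{(r_a^0-r_a^*)^2}{b_a}.$$

*In particular, the boarding flows converge to their equilibrium values. Every cluster point of $(v^k)$ is an equilibrium flow.*

Proof. Put $e^k=r^k-r^*$, $\alpha=\Phi(r^k)-v_W^*$ and $\beta=v_W^{k+1}-v_W^*$. Write $\|e\|^2=\sum_ae_a^2/b_a$.

Adding the variational inequality of Step 3 to (20), and using monotonicity of $s$, gives $e^{k+1}\cdot\beta\le0$. Theorem 4.1.1 gives $e^k\cdot\alpha\ge\sum_ab_a\alpha_a^2$. Step 4 reads

$$e_a^{k+1}-b_a\beta_a=e_a^k-b_a\alpha_a.$$

Taking squared norms, we obtain

$$\|e^{k+1}\|^2+\sum_ab_a(\alpha_a^2+\beta_a^2)\le\|e^k\|^2.$$

Summation proves the estimate. It also shows that $(r^k)$ is bounded and that $v_W^{k+1}-\Phi(r^k)\to0$. Passing to the limit in Step 3 along a convergent subsequence gives (20). $\square$

High accuracy can also be reached in a polynomial number of steps.

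**Corollary 5.1.2** *In case (a), suppose that the demands are rational. Let $\mathcal Z=\Omega\times[0,\bar\tau]^W$, let $C$ bound $|M(z)\cdot(z-z')|$ on $\mathcal Z$, and let $0<\epsilon<C$. One can compute $\hat v$ with*

$$\sum_{a\in W}b_a(\hat v_a-v_a^*)^2\le\epsilon,$$

*using a number of arithmetic operations and evaluations of $s$ that is polynomial in the encoding length of $\mathcal Z$ and in $\log(C/\epsilon)$.*

Proof. Let $z^*=(v^*,r^*)$ solve the variational inequality for (21). For $z=(v,r)\in\mathcal Z$, A1 and (14) give

$$M(z)\cdot(z-z^*)\ge\big(M(z)-M(z^*)\big)\cdot(z-z^*)\ge\sum_ab_a\big(\Phi_a(r)-v_a^*\big)^2.$$

Take the points $z_k=(v_k,r_k)$ and weights $\xi_k$ of Proposition A.2, and put $\hat v=\sum_k\xi_k\Phi(r_k)$. Jensen's inequality gives the claim. $\square$

### 5.2 Comparison with effective frequencies

Take two lines with $f_1=f_2=1$, $t_1=0$ and $t_2=2$, and measure flows in units of $K$. Then $y(T)=3T-4$ for $T\ge2$. For $1/2\le q<2$, Theorem 3.2.1 gives

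$$T=\frac43+\frac1{2-q},\qquad v_2=\frac{2q-1}3.$$

The effective frequency $1-v_l$ reproduces the exact wait for an isolated line. Table 5.2.1 compares the exact equilibrium with that of the Cominetti–Correa model for this frequency.

| $q$ | $T$, exact | $T$, effective frequency | $v_2$, exact | $v_2$, effective frequency |
|---|---|---|---|---|
| 1/2 | 2 | 2 | 0 | 0 |
| 3/4 | 32/15 | 2 | 1/6 | 1/4 |
| 1 | 7/3 | 2 | 1/3 | 1/2 |
| 3/2 | 10/3 | 3 | 2/3 | 3/4 |

Table 5.2.1 Equilibrium cost and flow on the slower line

At $q=1$ the approximation overstates the flow on the slower line by 50%. It also has a range of demand over which the cost is constant. Under A2 the exact queue never has such a range, since $D$ is continuous.

### 5.3 The role of the capacity assumptions

*On-board flows.* Suppose that A2 is changed so that a through flow $u$ lowers the rate of vehicles with room from $f$ to $f-u/K$. Uniqueness then fails, even with one destination and one line per stop.

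Let $K=1$. For $i=1,2$, line $i$ has frequency $2$, takes passengers at $P_i$ and then at $Q_i$, and sets them down at $U_i$. The fixed cost of the trip is $3$ from $P_i$ and $2$ from $Q_i$. The demands are $2$ at $P_i$ and $1$ at $Q_i$. The other arcs are:

- from $P_i$ to the destination, at cost $15$;
- from $Q_i$ to $U_{3-i}$, at cost $6$;
- from $U_i$ to the destination, at cost $(30u+6)/7$ for a flow $u$;
- from every node to the destination, at cost $100$.

Let the boarding flows at $P_1,Q_1,P_2,Q_2$ be $1,\ 2/3,\ 3/2,\ 3/10$. The remaining passengers use the arcs of cost $15$ and $6$. The waits at the four stops are $1,3,2,5$. The flows through $U_1$ and $U_2$ are $71/30$ and $64/30$, so their labels are $11$ and $10$.

Riding and walking then both cost $15$ at $P_1$ and $P_2$, $16$ at $Q_1$, and $17$ at $Q_2$. This is an equilibrium, and its mirror image is a different one.

*Unequal means.* Suppose that two lines have geometric capacities with means $K_1\ne K_2$. If $|t_1-t_2|<1/F$, every uninformed passenger accepts both. The queue length is geometric with some ratio $\theta$, and

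$$v_l=\frac{f_l\,\theta}{1-\theta(1-1/K_l)}.$$

The shares $\pi_l=v_l/q$ thus have a nonzero derivative in $q$. Let $\omega(q)$ be the mean wait. Comparing $(q,t)$ with $(q',0)$ gives

$$(v-v')\cdot(r-r')=(q-q')\big(\omega(q)-\omega(q')\big)-q'\big(\pi(q)-\pi(q')\big)\cdot t.$$

For $t_1\ne t_2$, the first term is of second order in $q-q'$ and the second is of first order. The expression takes negative values, so the stop is not monotone.

## 6 Conclusions

Under A1–A3, the relation $v=\delta(h)h$ can be taken from the queue itself while keeping the boarding flows unique. For uninformed passengers with one destination, each stop reduces to the recursion (6), and a method with explicit step sizes converges from every starting point. For informed passengers, uniqueness extends to arbitrary origin–destination matrices.

Three questions remain open. We have not treated uninformed passengers with several destinations. We do not know whether monotonicity survives for a common capacity law that is not geometric. Finally, if passengers are forced to keep the attractive set chosen on arrival, (8) is still an equilibrium, but we have not shown that it is the only one.

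## Appendix A

We use two published results.

**Proposition A.1** (Prékopa, 1973; equality case by Dubuc, 1977) *Let $e_0,e_1,e$ be nonnegative integrable functions on $\mathbb R^n$ with positive integrals. Suppose that $e((x+x')/2)^2\ge e_0(x)e_1(x')$ for all $x,x'$. Then $(\int e)^2\ge\int e_0\int e_1$. If equality holds, $e_1$ is almost everywhere a constant multiple of a translate of $e_0$.*

**Proposition A.2** (Nemirovski, Onn and Rothblum, 2010, applied in the affine hull of $\mathcal Z$) *Let $\mathcal Z$ be a polytope given by rational inequalities. Let $M$ be a vector field with $|M(z)\cdot(z-z')|\le C$ on $\mathcal Z$, and let $0<\epsilon<C$. The ellipsoid method with certificates finds points $z_k\in\mathcal Z$ and convex weights $\xi_k$ such that*

$$\sum_k\xi_kM(z_k)\cdot(z_k-z)\le\epsilon\quad\text{for all }z\in\mathcal Z.$$

*The number of arithmetic operations and evaluations of $M$ is polynomial in the encoding length of $\mathcal Z$ and in $\log(C/\epsilon)$.*

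## References

[1] Adan, I., Kleiner, I., Righter, R. and Weiss, G., "FCFS parallel service systems and matching models", *Performance Evaluation* 127–128 (2018).

[2] Adan, I. and Weiss, G., "Exact FCFS matching rates for two infinite multitype sequences", *Operations Research* 60 (2012).

[3] Bonald, T., Comte, C. and Mathieu, F., "Performance of balanced fairness in resource pools: a recursive approach", *Proceedings of the ACM on Measurement and Analysis of Computing Systems* 1 (2017).

[4] Bouzaïene-Ayari, B., Gendreau, M. and Nguyen, S., "Modeling bus stops in transit networks: a survey and new formulations", *Transportation Science* 35 (2001).

[5] Cepeda, M., Cominetti, R. and Florian, M., "A frequency-based assignment model for congested transit networks with strict capacity constraints: characterization and computation of equilibria", *Transportation Research B* 40, 437–459 (2006).

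[6] Chriqui, C. and Robillard, P., "Common bus lines", *Transportation Science* 9 (1975).

[7] Codina, E., "A variational inequality reformulation of a congested transit assignment model by Cominetti, Correa, Cepeda, and Florian", *Transportation Science* 47 (2013).

[8] Cominetti, R. and Correa, J., "Common-lines and passenger assignment in congested transit networks", *Transportation Science* 35, 250–267 (2001).

[9] Dubuc, S., "Critères de convexité et inégalités intégrales", *Annales de l'Institut Fourier* 27 (1977).

[10] Gardner, K., Zbarsky, S., Doroudi, S., Harchol-Balter, M., Hyytiä, E. and Scheller-Wolf, A., "Queueing with redundant requests: exact analysis", *Queueing Systems* 83 (2016).

[11] Gendreau, M., "Étude approfondie d'un modèle d'équilibre pour l'affectation des passagers dans les réseaux de transport en commun", Publication 384, CRT, Université de Montréal (1984).

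[12] Gentile, G., Nguyen, S. and Pallottino, S., "Route choice on transit networks with online information at stops", *Transportation Science* 39 (2005).

[13] Nemirovski, A., Onn, S. and Rothblum, U.G., "Accuracy certificates for computational problems with convex structure", *Mathematics of Operations Research* 35 (2010).

[14] Nguyen, S. and Pallottino, S., "Equilibrium traffic assignment for large scale transit networks", *European Journal of Operational Research* 37 (1988).

[15] Prékopa, A., "On logarithmic concave measures and functions", *Acta Scientiarum Mathematicarum* 34 (1973).

[16] Spiess, H. and Florian, M., "Optimal strategies: a new assignment model for transit networks", *Transportation Research B* 23, 83–102 (1989).

[17] Tseng, P., "Applications of a splitting algorithm to decomposition in convex programming and variational inequalities", *SIAM Journal on Control and Optimization* 29 (1991).

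[18] Wu, J.H., Florian, M. and Marcotte, P., "Transit equilibrium assignment: a model and solution algorithm", Publication 721, CRT, Université de Montréal (1991). Journal version in *Transportation Science* 28 (1994).
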